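# Eigenvectors of sums of CUE random matrices and polygons of maximal volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $v$ be an eigenvector, with eigenvalue $\lambda$, of a weighted sum $w_1U_1+\dots+w_LU_L$ of $L\ge2$ independent $N\times N$ CUE matrices. The vectors $w_lU_lv$ and $-\lambda v$ form a closed polygon, and I ask what its shape is. The master equation for the mean spectral density turns out to describe the polygon of maximal volume with these side lengths. For $N\ge 2L+2$ and any nonzero weights, I prove that with high probability every eigenvector attains this volume up to a relative error $2L^2\log N/N$. For fixed $L$ and weights and $N\to\infty$, I find the fluctuations of the polygon at every nonzero point of the closed spectral annulus: they form a conditioned GUE matrix. At nonzero interior points I also find the limiting law of the gradient of an eigenvalue with respect to the weights. It is a complex Student law, whose coefficients are read off the master equation.

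## I. INTRODUCTION

### A. Model

#### 1. Definition of the model

This paper concerns the eigenvectors of

$$S=w_1U_1+\dots+w_LU_L,\qquad L\ge2,\tag{1}$$

where the $U_l$ are independent $N\times N$ matrices from the circular unitary ensemble (CUE). The phases of the weights can be absorbed into the $U_l$, so I take $w_l>0$. Throughout, $N\ge 2L+2$, and $\langle\cdot\rangle$ denotes expectation.

The eigenvalues are almost surely simple and nonzero, because the discriminant and the determinant of $S$ are nonzero real-analytic functions on a connected group.

#### 2. The master equation

Jarosz [1] expressed the large-$N$ mean spectral density of $S$ at $|z|=R$ as $\rho=\pi^{-1}\,dM/dR^2$, where

$$M=\sum_{l=1}^LM_l,\qquad -\frac{M(M+1)}{R^2}=C=-\frac{M_l(M_l+1)}{w_l^2},\qquad C>0.\tag{2}$$

The numbers $1+2M_l=\pm\sqrt{1-4Cw_l^2}$ are the signed square roots in his first form of this equation. The relevant domain is

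$$\mathcal D=\{R_{\rm int}<|z|<R_{\rm ext}\},\quad R_{\rm ext}^2=\sum_lw_l^2,\quad R_{\rm int}^2=\max\big(0,\,2\max_lw_l^2-R_{\rm ext}^2\big).\tag{3}$$

Note that $\mathcal D$ never contains the origin.

#### 3. Polygons and velocities

Let $\lambda$ be an eigenvalue, with unit right and left eigenvectors $v$ and $u$. I study two objects.

- **The polygon.** The vectors
$$e_0=-\lambda v,\qquad e_l=w_lU_lv\quad(l=1,\dots,L)\tag{4}$$
add up to zero and have lengths $|\lambda|,w_1,\dots,w_L$. Their shape is recorded by the Gram matrix $\Gamma=(e_j^\dagger e_k)_{j,k=1}^L$. I call $\operatorname{vol}\Gamma=\sqrt{\det\Gamma}$ the volume. For real $\Gamma$ it is $L!$ times the volume of the convex hull of the polygon. The vectors $w_lU_l^\dagger u$ likewise define a left polygon $\Gamma'$.

- **The velocities.** When the weights change and the $U_l$ stay fixed, the eigenvalue moves with velocities
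$$g_l=\frac{\partial\lambda}{\partial w_l}=\frac{u^\dagger U_lv}{u^\dagger v},\qquad \sum_{l=1}^Lw_lg_l=\lambda.\tag{5}$$

Their *law at $z$* is obtained by choosing one of the $N$ eigenvalues uniformly and conditioning on $\lambda=z$. The densities of Section III define this conditioning.

### B. Motivation

#### 1. The meaning of the master equation

The limiting spectrum of such sums has been studied in [1–3], and moments of their determinants in [4]. In (2), the unknowns $M_l$ are auxiliary, and the eigenvalue enters on the same footing as the weights, a symmetry noted with surprise in [1]. The polygon explains both features: $|\lambda|$ is one more side, and the $M_l$ determine the angles.

Extremal problems for simplices and skew polygons are classical [5]. What is new in Theorem 1, to my knowledge, is the identification of one of them with (2).

#### 2. Sharing an eigenvalue among the summands

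For sums of Wigner matrices, the quadratic forms of the summands on an eigenvector obey an equipartition principle [6], with Gaussian fluctuations [7]. These results concern Hermitian matrices with independent entries.

For (1), the closest earlier work is by Paschke [8, 9]. He constructed eigenstates of the limiting operator on the reduced $C^*$-algebra of the free group, and conjectured their uniqueness. For equal weights, his states have the same angles as the maximal polygon. Uniqueness, combined with strong convergence [10], would give a limit shape for fixed $L$, but no rate and no fluctuation law. Logarithms of Gram determinants also appear as large deviation rates in Austin's theory of random unitary representations [11]. None of these results is used below.

#### 3. Sensitivity of non-Hermitian spectra

The response of an eigenvalue to an independent perturbation is governed by the overlap $|u^\dagger v|^{-2}$ [12]. Its mean for bi-unitarily invariant models is treated in [13], and its law for Ginibre matrices in [14, 15]. The failure of ratios such as (5) to concentrate was pointed out in [16]. Here the perturbation is a summand of $S$ and is strongly correlated with both eigenvectors. I know of no earlier limit law for the velocities of (1).

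### C. Plan of the paper

- **Section II** identifies (2) with the maximal volume problem (Theorem 1).
- **Section III** derives exact finite-$N$ densities.
- **Section IV** shows that all eigenvectors have nearly maximal polygons (Theorem 2) and, for fixed weights, finds the fluctuations (Theorem 3).
- **Section V** finds the limiting law of the velocities in $\mathcal D$, for fixed weights (Theorem 4).
- **Section VI** gives a summary and open problems.

## II. POLYGONS OF MAXIMAL VOLUME

### A. The extremal problem

#### 1. Notation

For positive side lengths $r=(r_0,\dots,r_L)$, let $\mathcal P(r)$ be the set of positive semidefinite Hermitian $L\times L$ matrices with $\Gamma_{ll}=r_l^2$ and $\sum_{j,k}\Gamma_{jk}=r_0^2$. It is compact and convex, and lies in an affine space of real dimension $L^2-L-1$. The number $\det\Gamma$ is the Gram determinant of any $L$ of the $L+1$ edges. For the model, $r=(R,w_1,\dots,w_L)$.

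Suppose that $\mathcal P(r)$ contains a positive definite matrix. Since $\log\det$ has a negative definite Hessian, it has a unique maximizer $\Gamma_\star$ on $\mathcal P(r)$, which depends smoothly on $r$. Put $V=\operatorname{vol}\Gamma_\star$.

Let $r_1\epsilon_1,\dots,r_L\epsilon_L$ be the columns of $\Gamma_\star^{1/2}$, and define $\epsilon_0$ by $\sum_{l=0}^Lr_l\epsilon_l=0$. The $\epsilon_l$ are the unit edge directions of the maximal polygon. Any other polygon is described by

$$H=\Gamma_\star^{-1/2}\Gamma\,\Gamma_\star^{-1/2}-1\ \in\ \mathcal N=\{H=H^\dagger:\ \epsilon_l^\dagger H\epsilon_l=0,\ l=0,\dots,L\}.\tag{6}$$

Since $\Gamma_\star$ is a critical point, $\operatorname{Tr}H=0$ on $\mathcal N$.

Call $r$ *acute* if $r_j^2<\sum_{k\ne j}r_k^2$ for all $j$, and *right* if equality holds for some $j$. The acute case is $z\in\mathcal D$, and the right case is $z\in\partial\mathcal D\setminus\{0\}$. In the right case, Hadamard's inequality shows that the edges of the maximal polygon other than the hypotenuse $j$ are orthogonal. I then set $\alpha_l=\delta_{lj}$.

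#### 2. The master equation

With $\alpha_0=1+M$ and $\alpha_l=-M_l$, equation (2) becomes

$$\sum_{l=0}^L\alpha_l=1,\qquad \alpha_l(1-\alpha_l)=Cr_l^2\quad(l=0,\dots,L).\tag{7}$$

**Theorem 1.** *For acute $r$, the system (7) has exactly one real solution with $C>0$. With $\zeta_l=\sqrt{\alpha_l/(1-\alpha_l)}$, the maximal polygon satisfies*

$$\epsilon_j^\dagger\epsilon_k=-\zeta_j\zeta_k\quad(j\ne k),\qquad \frac{\partial\log V}{\partial\log r_l}=1-\alpha_l.\tag{8}$$

*In particular, in $\mathcal D$,*

$$M=-R\,\frac{\partial\log V}{\partial R},\qquad \rho=-\frac1{2\pi}\nabla_z^2\log V.\tag{9}$$

*Proof.* Let $r_j$ be a longest side. For $t\in(0,1)$, put $\alpha_j=t$ and $C=t(1-t)/r_j^2$. For $k\neq j$, let $\alpha_k$ be the smaller root of its quadratic equation in (7). The continuous function $\sum_{k\ne j}\alpha_k/(1-t)$ tends to $0$ as $t\to0$, and to $\sum_{k\neq j}r_k^2/r_j^2>1$ as $t\to1$. It therefore takes the value $1$, which gives a solution.

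Any real solution with $C>0$ has $0<\alpha_l<1$. Define an $L\times L$ matrix $G$, with its inverse, by

$$G_{jk}=\frac{\alpha_j\delta_{jk}-\alpha_j\alpha_k}{C},\qquad (G^{-1})_{jk}=C\Big(\frac{\delta_{jk}}{\alpha_j}+\frac1{\alpha_0}\Big).\tag{10}$$

It is positive definite, and (7) shows that $G\in\mathcal P(r)$. For every $\Gamma\in\mathcal P(r)$,

$$\operatorname{Tr}G^{-1}\Gamma=C\sum_{l=0}^L\frac{r_l^2}{\alpha_l}=\sum_{l=0}^L(1-\alpha_l)=L.$$

The inequality of arithmetic and geometric means gives $\det\Gamma\le\det G$. Hence $G=\Gamma_\star$.

Distinct edges thus have inner product $-\alpha_j\alpha_k/C$, also when one index is $0$. This is the first formula in (8). There are at least three edges, so the products $\zeta_j\zeta_k$ determine the $\zeta_l$, and the solution is unique. Finally,

$$d\log V^2=\operatorname{Tr}\Gamma_\star^{-1}d\Gamma_\star=C\sum_{l=0}^L\frac{d(r_l^2)}{\alpha_l},$$

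which is the second formula. ∎

#### 3. Example 1: $L=2$

The maximal polygon is the Euclidean triangle with sides $R,w_1,w_2$, and $\mathcal D$ is the set where this triangle is acute. Heron's formula reads

$$4V^2=\big((w_1+w_2)^2-R^2\big)\big(R^2-(w_1-w_2)^2\big),$$

so (9) gives

$$M=\frac{R^2}{(w_1+w_2)^2-R^2}+\frac{R^2}{(w_1-w_2)^2-R^2}.$$

This is the solution found in [1]. Its poles outside the annulus are the radii at which the triangle becomes flat.

#### 4. Example 2: Equal weights

By symmetry, $\Gamma_\star$ has the eigenvalue $R^2/L$ on the vector $(1,\dots,1)$, and the eigenvalue $(R_{\rm ext}^2-R^2/L)/(L-1)$ on its orthogonal complement. Formula (9) gives $M=-(R_{\rm ext}^2-R^2)/(R_{\rm ext}^2-R^2/L)$, again as in [1].

### B. A dual problem

For $q\times q$ complex matrices $Z_0,\dots,Z_L$, put

$$h_q=\frac{\big|\det\sum_{l=0}^Lr_lZ_l\big|^2}{\prod_{l=0}^L\det(1+Z_l^\dagger Z_l)}.\tag{11}$$

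Write $Z_l=b_la_l^{-1}$ with $a_l^\dagger a_l+b_l^\dagger b_l=1$. This identifies $Z_l$ with a point of the Grassmannian of $q$-planes in $\mathbb C^{2q}$. Singular $a_l$ give the points at infinity.

**Lemma 1.** *Let $V>0$. Then $h_q$ extends continuously to the product of the Grassmannians, and $h_q\le(r_0\cdots r_L/V)^{2q}$.*

*(a) For acute $r$, equality holds exactly when $Z_l=\zeta_l\Omega$ for all $l$, with a common $\Omega\in U(q)$.*

*(b) For right $r$ with hypotenuse $j$, and $q=1$, equality holds exactly when $Z_j=\infty$ and all other $Z_k$ vanish.*

*Proof.* Let $\mathcal M$ be the square matrix of size $(L+1)q$ whose $l$-th block column is $\binom{\epsilon_l\otimes a_l}{b_l}$. When the $a_l$ are invertible, factor them out and use $\sum r_l\epsilon_l=0$ to clear the upper part of block column $0$. Since $|\det(\epsilon_1,\dots,\epsilon_L)|=V/(r_1\cdots r_L)$, this gives

$$h_q=(r_0\cdots r_L/V)^{2q}\,|\det\mathcal M|^2.\tag{12}$$

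The right side is the required extension, and it is also continuous in $r$. Each block column is an isometry. By Hadamard's inequality $|\det\mathcal M|\le1$, with equality exactly when

$$(\epsilon_j^\dagger\epsilon_k)\,a_j^\dagger a_k+b_j^\dagger b_k=0\qquad\text{for all }j\ne k.$$

(a) By (8), this says that the $q$-dimensional column spaces $\Lambda_l$ of $\binom{\zeta_la_l}{b_l}$ are pairwise orthogonal for the form $\operatorname{diag}(1_q,-1_q)$. Thus $\Lambda_k=\Lambda_j^\perp$ for $j\neq k$. There are at least three indices, so all the $\Lambda_l$ equal one isotropic $q$-plane. Such planes are precisely the graphs of unitary matrices.

(b) For distinct $k,k'\ne j$ the condition is $\bar b_kb_{k'}=0$, so $b_k=0$ for some $k\ne j$. Since $\epsilon_j^\dagger\epsilon_k=-r_k/r_j\neq0$, we get $a_j=0$, and then $b_{k'}=0$ for every $k'\ne j$. The converse is immediate. ∎

## III. EIGENVECTORS AT FINITE $N$

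### A. Exact densities

#### 1. A symmetric form of the model

Let $U_0$ be another independent CUE matrix. Replacing each $U_l$ in (1) by $U_0^\dagger U_l$ preserves the joint law. The eigenvalues are then the zeros of $\det T$, where

$$T=\sum_{l=0}^LT_l,\qquad T_0=-zU_0,\qquad T_l=w_lU_l.$$

From now on $v$ and $u$ are the unit right and left null vectors of $T$, with uniformly random phases. The two polygons have edges $T_lv$ and $T_l^\dagger u$.

Put $n=N-1$. Using bases beginning with $v$ in the domain and $u$ in the range, write

$$T_l=\begin{pmatrix}p_l&y_l^\dagger\\x_l&K_l\end{pmatrix},\qquad |x_l|^2=|y_l|^2=s_l^2:=r_l^2-|p_l|^2.\tag{13}$$

The null vector equations are $\sum p_l=0$ and $\sum x_l=\sum y_l=0$. Let $p=(p_1,\dots,p_L)^T$, and let $X$ and $Y$ be the Gram matrices of $x_1,\dots,x_L$ and of $y_1,\dots,y_L$. Then

$$\Gamma=X+\bar pp^T,\qquad \Gamma'=Y+pp^\dagger,\qquad g_l=-\frac{zp_l}{w_lp_0}.$$

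Almost surely, $X$ and $Y$ are positive definite for every eigenvalue. To see this, note that the triples $(z,[v],[u])$ with $z\neq 0$ form a manifold of real dimension $4N-2$. All the sets involved are semialgebraic. It therefore suffices to show that, for a fixed triple, the solutions $(U_l)$ with $\det X=0$ have codimension greater than $4N-2$. There are two cases.

- If no $x_l$ vanishes, the matrices fiber over a manifold of data $(p_l,x_l,y_l)_{l=0}^L$ of dimension $(L+1)(4N-4)$. The solutions with $\det X=0$ have data of dimension at most $L(4N-2)-2(N-L)$. The codimension is at least $6N-4L-4\ge4N$.
- Each vanishing $x_l$ costs codimension $2N-2$. If some other $x_j$ is nonzero, the equations fix the directions of $x_j$ and $y_j$, which costs a further $4N-6$. Whether or not such a $j$ exists, the codimension is at least $6N-8>4N-2$.

The same argument applies to $Y$.

#### 2. The Kac–Rice formula

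Let $F(U,t)$ be smooth, with $t$ in a $d$-dimensional manifold and values in $\mathbb R^d$ or in a bundle of rank $d$. Let $\varphi\ge0$ vanish outside an open set in which $\partial_UF$ is onto at the zeros of $F$. Then

$$\Big\langle\sum_{t:\,F(U,t)=0}\varphi(U,t)\Big\rangle=\int dt\,\big\langle\delta(F)\,|\det\partial_tF|\,\varphi\big\rangle.\tag{14}$$

Here $\delta(F)$ denotes the Leray measure on the zero set. This is the coarea formula applied to the two projections of $\{F=0\}$ [17, Ch. 13]. The idea of counting eigenvalues by fixing an eigenvector is familiar from [18, 15].

#### 3. The right eigenvector

Take $t=(z,[v])$ and $F=Tv$. When $\det\Gamma>0$, the edges $e_1$ and $e_2$ are not parallel. Moving them on their spheres moves $F$ in every direction, so (14) applies.

The Jacobian is $|\det\hat T|^2$, where $\hat T$ is the compression of $T$ from $v^\perp$ to $e_0^\perp$. Let $\eta_l$ be the component of $e_l/r_l$ orthogonal to $e_0$; in particular $\eta_0=0$. Given the edges,

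$$\hat T=\sum_{l=0}^Lr_lA_l\Omega_l,\qquad A_lA_l^\dagger=1-\eta_l\eta_l^\dagger,$$

with independent Haar matrices $\Omega_l\in U(n)$. Let $J_1(\Gamma)$ be the conditional mean of $|\det\hat T|^2$.

The integral over $[v]$ contributes the volume $\pi^n/n!$. Let $d\xi$ be the uniform law of $\xi=U_0v$, and write $z=Re^{i\theta}$. The measure $(\pi^n/n!)\,d^2z\,d\xi$ equals $R^{-2n}\,d\theta/2\pi$ times Lebesgue measure in the variable $z\xi\in\mathbb C^N$. Integration over this variable removes the delta function:

$$\Big\langle\sum_{i=1}^N\varphi(\lambda_i,\Gamma_i)\Big\rangle=\big\langle\varphi(Re^{i\theta},\Gamma)\,R^{-2n}J_1(\Gamma)\big\rangle_N.\tag{15}$$

On the right, $\Gamma$ is the Gram matrix of independent vectors uniform on the spheres of radii $w_l$ in $\mathbb C^N$. The number $R$ is the length of their sum, and $\theta$ is uniform and independent.

By the complex Wishart Jacobian, the law of this Gram matrix has the following density with respect to its law in dimension $L$, which is uniform:

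$$\kappa_N\Big(\frac{\det\Gamma}{w_1^2\cdots w_L^2}\Big)^{N-L},\qquad \kappa_N=\prod_{j=1}^{L-1}\binom{N-1}{j}\Big/\binom{L-1}{j}\le N^{L(L-1)/2}.\tag{16}$$

The law of $\Gamma$ at $z$ therefore has density on $\mathcal P(r)$ proportional to

$$(\det\Gamma)^{N-L}J_1(\Gamma).\tag{17}$$

#### 4. Both eigenvectors

Now take $t=(z,[v],[u])$ and $F=(\sum p_l,\sum x_l,\sum y_l)$. When $X,Y>0$, the last two components can be moved freely at fixed $p_l$, and each $p_l$ ranges over an open disk. Thus (14) applies. The derivative $\partial_tF$ is block triangular, with Jacobian $|p_0/z|^2|\det K|^4$, where $K=\sum_{l=0}^L K_l$.

Under Haar measure, $p_l$ has density proportional to $s_l^{2(N-2)}$. Given $p_l$, the vectors $x_l$ and $y_l$ are independent and uniform on the sphere of radius $s_l$ in $\mathbb C^n$. Their joint law is thus proportional to

$$s_l^{-2(N-2)}\,\delta(|x_l|^2-s_l^2)\,\delta(|y_l|^2-s_l^2)\,dp_l\,dx_l\,dy_l.$$

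Given these data,

$$K_l=-\frac{\bar p_l}{s_l^2}\,x_ly_l^\dagger+r_lA_l\Omega_lB_l.$$

Here $A_l$ and $B_l^\dagger$ are isometries onto $x_l^\perp$ and $y_l^\perp$, and the $\Omega_l$ are independent Haar matrices in $U(N-2)$. Let $J_2(p,\Gamma,\Gamma')$ be the conditional mean of $|\det K|^4$.

The factor $\delta(F)$ eliminates the variables with index $0$. Passing to $X$ and $Y$ produces $(\det X\det Y)^{n-L}$. The remaining delta functions are the linear constraints $\Gamma,\Gamma'\in\mathcal P(r)$. Hence the law of $(p,\Gamma,\Gamma')$ at $z$ has density proportional to

$$|p_0|^2\,(\det X\det Y)^{N-L-1}\prod_{l=0}^Ls_l^{-2(N-2)}\ J_2\tag{18}$$

on the part of $\mathbb C^L\times\mathcal P(r)^2$ where $X,Y>0$.

### B. The Jacobian factors

#### 1. The color–flavor transformation

Let $\mu_m$ be the probability measure on $q\times q$ complex matrices proportional to $\det(1+Z^\dagger Z)^{-m-2q}\,dZ$. Thus $\mu_0$ is the invariant measure on the Grassmannian.

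Zirnbauer's fermionic color–flavor transformation [19, 20] states that, for Haar $\Omega\in U(m)$ and anticommuting vectors $\bar\psi,\psi,\bar\chi,\chi$ with $qm$ components,

$$\Big\langle e^{\bar\psi(1_q\otimes\Omega)\psi+\bar\chi(1_q\otimes\Omega^\dagger)\chi}\Big\rangle=\int d\mu_m(Z)\,e^{\bar\psi(Z\otimes1_m)\chi-\bar\chi(Z^\dagger\otimes1_m)\psi}.\tag{19}$$

Let $D$, $A_l$ and $B_l$ be deterministic. Write the determinants below as Berezin integrals and apply (19) to each $\Omega_l$. The result is

$$\Big\langle\big|\det\big(D+\textstyle\sum r_lA_l\Omega_lB_l\big)\big|^{2q}\Big\rangle=\displaystyle\int\prod_{l=0}^L d\mu_m(Z_l)\,\det\begin{pmatrix}1_q\otimes D&\sum r_lZ_l\otimes A_lA_l^\dagger\\-\sum r_lZ_l^\dagger\otimes B_l^\dagger B_l&1_q\otimes D^\dagger\end{pmatrix}.\tag{20}$$

#### 2. Bounds and limits

**Lemma 2.** *(a) One has $J_1\le N^{L+1}(\max h_1)^n$ and $\max h_1\le\sum_{l=0}^Lr_l^2$.*

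*In (b) and (c), fix $L$ and the weights, and evaluate $J_1,J_2$ at points $z_N\to z$. The quantities $r,V,\alpha,\Gamma_\star$ refer to $z$.*

*(b) If $z\in\overline{\mathcal D}\setminus\{0\}$, there are constants $c_N$ with $c_N^{1/N}\to(r_0\cdots r_L/V)^2$ such that, uniformly in $\Gamma$,*

$$J_1/c_N-\det\Big(1-\sum_l\alpha_l\eta_l\eta_l^\dagger\Big)\to0.$$

*The determinant is positive at $\Gamma_\star$. If $z\in\mathcal D$, it is positive for every $\Gamma$.*

*(c) If $z\in\mathcal D$, there are constants $c_N'$ such that $J_2/c_N'$ is uniformly bounded and tends to $1$ along every sequence $(p,\Gamma,\Gamma')\to(0,\Gamma_\star,\Gamma_\star)$.*

*Proof.* (a) Use (20) with $q=1$, $m=n$, $D=0$ and $B_l=1$. In this case $d\mu_n=N(1+|Z|^2)^{-n}d\mu_0$. Put $t_l=r_lb_l\prod_{k\ne l}a_k$, so that $h_1=|\sum t_l|^2$. Then

$$J_1=N^{L+1}\int\prod_l d\mu_0(Z_l)\ \det\Big(\sum_lt_l(1-\eta_l\eta_l^\dagger)\Big)\Big(\sum_l\bar t_l\Big)^n.\tag{21}$$

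The phases of the $t_l$ can be chosen independently, so $\sum|t_l|\le(\max h_1)^{1/2}$. The matrix in (21) has norm at most $\sum|t_l|$, which proves the first bound. The second follows from the Cauchy–Schwarz inequality, since $\sum_l|b_l|^2\prod_{k\ne l}|a_k|^2\le\prod_k(|a_k|^2+|b_k|^2)=1$.

(b) The $\eta_l$ lie in a subspace of dimension $L$. The integrand in (21) is therefore $h_1^{n-L}$ times a bounded continuous function that does not depend on $N$. The probability measures proportional to $h_1^{n-L}\prod d\mu_0$ concentrate on the maximizers of the limiting $h_1$.

By Lemma 1, $t_l/\sum_k t_k=\alpha_l$ at every maximizer; in the acute case this uses $r_l\zeta_l=\alpha_l/\sqrt C$. The claim follows with $c_N=N^{L+1}\int h_1^n\prod d\mu_0$.

The determinant is at least $1-\sum\alpha_l|\eta_l|^2\ge\alpha_0$, which is positive in $\mathcal D$ and on the outer circle. On the inner circle, with hypotenuse $j$, its value at $\Gamma_\star$ is $1-|\eta_j|^2=R^2/w_j^2>0$.

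(c) Use (20) with $q=2$, $m=N-2$ and $D=-\sum\bar p_lx_ly_l^\dagger/s_l^2$, which has norm at most $\sum r_l$. Rotate on the left and on the right so that, for $l\geq1$, the $x_l$ and $y_l$ are the columns of $X^{1/2}$ and $Y^{1/2}$ in $\mathbb C^L\subset\mathbb C^n$. Each of the other $n-L$ coordinates contributes a factor $|\det\sum r_lZ_l|^2$. Up to a constant,

$$J_2=\int\prod_l d\mu_0(Z_l)\ h_2^{\,n-L}\,\phi,\qquad \phi=\frac{\Phi}{\prod_l\det(1+Z_l^\dagger Z_l)^{L-1}},$$

where $\Phi$ is the determinant in (20) restricted to $\mathbb C^L$.

On $\mathbb C^L$, the projections $A_lA_l^\dagger$ and $B_l^\dagger B_l$ have rank $L-1$. By the Cauchy–Binet formula, $\Phi$ is a linear combination, with bounded coefficients, of products containing $2(L-1)$ minors of $Z_l$ or $Z_l^\dagger$ for each $l$. Empty minors are allowed. Every such minor has modulus at most $\det(1+Z_l^\dagger Z_l)^{1/2}$, so $\phi$ is bounded.

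By Lemma 1(a), the normalized measure $h_2^{n-L}\prod d\mu_0$ concentrates on the compact set $\{Z_l=\zeta_l\Omega\}$, near which $\phi$ is jointly continuous in the $Z_l$ and the data. On this set, at $(0,\Gamma_\star,\Gamma_\star)$,

$$\Phi=C^{-2L}\det\Big(1-\sum_{l=0}^L\alpha_l\epsilon_l\epsilon_l^\dagger\Big)^4.$$

This value is positive, because $\sum\alpha_l\epsilon_l\epsilon_l^\dagger$ has trace $1$ and rank $L\ge2$. Neither it nor the denominator of $\phi$ depends on $\Omega$, and (c) follows. ∎

## IV. SUMS OF CUE MATRICES: THE POLYGONS

### A. Every eigenvector has nearly maximal volume

For an eigenvalue $\lambda_i$, let $V_i$ be the maximal volume with sides $|\lambda_i|,w_1,\dots,w_L$.

**Theorem 2.** *For all $L\ge2$, $N\ge2L+2$, positive weights and $t>0$,*

$$\Pr\big(\operatorname{vol}\Gamma_i\le e^{-t}V_i\ \text{for some }i\big)\le N^{3L^2/2}\,e^{-2(N-L)t}.\tag{22}$$

*The exponential rate is exact: for fixed $L$, weights and $t$, this probability is $e^{-2Nt+o(N)}$.*

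*Proof.* Lemmas 1 and 2(a) give

$$J_1\le N^{L+1}\Big(\frac{R^2w_1^2\cdots w_L^2}{V^2}\Big)^{N-L}\Big(\sum_{l=0}^Lr_l^2\Big)^{L-1}.$$

Let $w=\max w_l$. Since $R\le Lw$, we have $\sum r_l^2\le N^2w^2$. By (15) and (16), the mean number of indices $i$ in (22) is at most

$$\kappa_N\,N^{L+1}\,e^{-2(N-L)t}\,(Nw)^{2L-2}\,\big\langle R^{2-2L}\big\rangle_L.$$

The last average is over vectors in $\mathbb C^L=\mathbb R^{2L}$, where $|x|^{2-2L}$ is the Newtonian kernel. Average first over the vector of length $w$. Newton's theorem on spherical shells bounds the result by $w^{2-2L}$. The total power of $N$ is at most $(L^2+5L-2)/2\le3L^2/2$, which proves (22).

For the lower bound, take $\delta>0$ and consider the Gram matrices with $R_{\rm int}<R<R_{\rm ext}$ and $e^{-t-\delta}<\operatorname{vol}\Gamma/V<e^{-t}$. They form an open set. It is nonempty because the volume vanishes on the relative boundary of $\mathcal P(r)$.

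By Lemma 2(b), the $N$-th root of the density given by (15) and (16) tends to $\det\Gamma/V^2$ on this set. By Fatou's lemma, the mean number of eigenvectors with polygon in this set exceeds $e^{-2N(t+\delta)}$ for large $N$. There are only $N$ eigenvectors, so the probability is at least $N^{-1}e^{-2N(t+\delta)}$. ∎

**Remark 1.** Take $t=2L^2\log N/N$. With probability at least $1-N^{-L^2/2}$, every eigenvector has $\operatorname{vol}\Gamma_i\ge(1-t)V_i$. This is uniform in the weights and includes eigenvalues outside $\mathcal D$. The error tends to zero whenever $L=o(\sqrt{N/\log N})$.

**Remark 2.** On the same event, the eigenvalues $\mu$ of $1+H$ satisfy $\sum(\mu-1-\log\mu)\le2t$. If $t\le1$, then $\|H\|=O(\sqrt t)$ with an absolute constant. Comparing $e_0^\dagger e_l$ with its extremal value $-\alpha_0\alpha_l/C$ gives, in the original model (1) and for every eigenvalue in $\mathcal D$,

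$$v^\dagger(w_lU_l)v=\frac{M_l}{M}\,\lambda+O\Big(w_lL\sqrt{\frac{\log N}{N}}\Big).\tag{23}$$

Thus $M_l/M$ is the fraction of the eigenvalue supplied by the $l$-th summand.

### B. Fluctuations of the shape

Let $\gamma_z$ be the Gaussian law on $\mathcal N$ with density proportional to $\exp(-\frac12\operatorname{Tr}H^2)$. It is the law of an $L\times L$ GUE matrix conditioned to preserve the $L+1$ side lengths.

**Theorem 3.** *Fix $L$ and the weights, and let $z_N\to z\in\overline{\mathcal D}\setminus\{0\}$. The total variation distance between the law of $\sqrt NH$ at $z_N$ and $\gamma_{z_N}$ tends to zero. In particular,*

$$4N\log\frac{V}{\operatorname{vol}\Gamma}\ \longrightarrow\ \chi^2_{L^2-L-1}\quad\text{in distribution.}$$

*Proof.* By (17), $H$ has density proportional to $\det(1+H)^{N-L}J_1/c_N$ on the part of $\mathcal N$ where $1+H>0$. Since $\operatorname{Tr}H=0$, the eigenvalues of $1+H$ lie in $(0,L]$. Therefore

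$$\log\det(1+H)\le-\frac{\operatorname{Tr}H^2}{2L},\qquad \log\det(1+H)=-\frac12\operatorname{Tr}H^2+O(\|H\|^3)\quad\text{as }H\to0.$$

By Lemma 2(b), $J_1/c_N$ is bounded and has a positive limit when $H\to0$.

Identify the spaces $\mathcal N$ isometrically with $\mathbb R^{L^2-L-1}$ and rescale by $\sqrt N$. Dominated convergence gives convergence of the densities in $L^1$. The last assertion follows from $4N\log(V/\operatorname{vol}\Gamma)=-2N\log\det(1+H)$. ∎

**Remark.** The limiting volume deficit depends neither on the weights nor on $z$. It stays the same at the boundary circles, from whichever side and at whatever speed $z_N$ approaches them.

## V. SUMS OF CUE MATRICES: THE VELOCITIES

### A. A second extremal problem

For acute $r$ and $\sum_{l=0}^Lp_l=0$, define

$$Q(p)=\sum_{l=0}^L(1-2\alpha_l)\frac{|p_l|^2}{r_l^2}=C\sum_{l=0}^L\Big(\frac1{\alpha_l}-\frac1{1-\alpha_l}\Big)|p_l|^2.\tag{24}$$

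One coefficient may be negative. The next lemma is a strict form of the concavity of the Bethe entropy [21].

**Lemma 3.** *The form $Q$ is positive definite.*

*Proof.* Put $\Sigma=\sum_k|p_k|^2/\alpha_k$. The Cauchy–Schwarz inequality, applied to $p_l=-\sum_{k\ne l}p_k$, gives

$$|p_l|^2\le(1-\alpha_l)\big(\Sigma-|p_l|^2/\alpha_l\big).$$

Equivalently, $|p_l|^2/(1-\alpha_l)\le\alpha_l\Sigma$. Summation over $l$ gives $Q\ge0$.

Equality requires $p_k/\alpha_k$ to be constant on $k\ne l$, for every $l$. With at least three indices it is then constant on all of them, and $\sum p_k=0$ forces $p=0$. ∎

The exponential part of (18) is a power of

$$\Psi(p,\Gamma,\Gamma')=\frac{\det X\det Y}{s_0^2\cdots s_L^2}.\tag{25}$$

Let $H'$ be defined from $\Gamma'$ as in (6).

**Lemma 4.** *Let $r$ be acute. Then $\Psi\le\mathrm{const}\cdot\min_ls_l^2$, so $\Psi$ extends continuously to the compact closure of its domain. Its unique maximum $\Psi_\star$ is attained at $(0,\Gamma_\star,\Gamma_\star)$, and near this point*

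$$\log\frac{\Psi}{\Psi_\star}=-Q(p)-\frac12\operatorname{Tr}H^2-\frac12\operatorname{Tr}H'^2+O\big((|p|+\|H\|+\|H'\|)^3\big).\tag{26}$$

*The constants are locally uniform in $r$.*

*Proof.* For any $j$, Hadamard's inequality bounds both determinants by $\prod_{k\ne j}s_k^2$. Hence

$$\Psi\le E_j(s):=s_j^{-2}\prod_{k\ne j}s_k^2.$$

Choosing $s_j$ largest and using $L\ge2$ proves the first assertion.

For $p=0$, the unique maximizer is $\Gamma=\Gamma'=\Gamma_\star$. Now fix $p\ne0$ with all $s_l>0$, and put $s_l^2(t)=r_l^2-t|p_l|^2$ for $0\le t\le1$. Let $E(s)=V(s)^4/\prod_l s_l^2$. Then $\Psi_\star=E(s(0))$. As long as $s(t)$ is acute, (8) and Lemma 3 give

$$\frac{d}{dt}\log E(s(t))=-\sum_{l=0}^L\big(1-2\alpha_l(t)\big)\frac{|p_l|^2}{s_l^2(t)}<0.$$

If $s(t)$ is acute for all $t<1$, then $\Psi\le E(s(1))<\Psi_\star$.

Otherwise $s(t)$ first becomes right at some $t_0\in(0,1)$, with hypotenuse $j$. The affine function $s_j^2-\sum_{k\ne j}s_k^2$ then has positive slope. Thus $\sum_{k\ne j}|p_k|^2>|p_j|^2$, and $s_j$ remains the longest side for $t\ge t_0$. On that interval,

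$$\frac d{dt}\log E_j(s(t))=\frac{|p_j|^2}{s_j^2}-\sum_{k\ne j}\frac{|p_k|^2}{s_k^2}<0.$$

Since $E_j=E$ at $t_0$, we get $\Psi\le E_j(s(1))<E(s(t_0))<\Psi_\star$.

For the expansion, write $\det X=\det\Gamma\,(1-p^T\Gamma^{-1}\bar p)$, and similarly for $Y$. By (10),

$$p^T\Gamma_\star^{-1}\bar p=p^\dagger\Gamma_\star^{-1}p=\sum_{l=0}^L(1-\alpha_l)\frac{|p_l|^2}{r_l^2}.$$

The denominator of (25) contributes $+\sum|p_l|^2/r_l^2$ to $\log\Psi$. These three terms add up to $-Q(p)$, and $\det\Gamma$ and $\det\Gamma'$ expand as in Theorem 3. ∎

### B. The limiting law

#### 1. Arbitrary weights

**Theorem 4.** *Fix $L$ and the weights, and let $z_N\to z\in\mathcal D$. Under the law at $z_N$, the triple $(\sqrt NH,\sqrt NH',g)$ is within $o(1)$, in total variation, of a triple of independent variables. The first two have law $\gamma_{z_N}$. The third has density on the complex hyperplane $\sum w_lg_l=z_N$ proportional to*

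$$\Big(\sum_{l=1}^L(1+2M_l)\,|g_l|^2-(1+2M)\Big)^{-(L+1)},\tag{27}$$

*where $M$ and $M_l$ solve (2) at $R=|z_N|$. The bracket is strictly positive on this hyperplane.*

*Proof.* Up to normalization, the density (18) is

$$|p_0|^2\,\Big(\frac\Psi{\Psi_\star}\Big)^{N-L-1-L^2}\cdot\Big[\Psi^{L^2}\prod_{l=0}^Ls_l^{-2(L-1)}\Big]\cdot\frac{J_2}{c_N'}.$$

The square bracket is bounded by Lemma 4, because $(L+1)(L-1)<L^2$. It is continuous and positive at $(0,\Gamma_\star,\Gamma_\star)$. By Lemma 2(c), the last factor is bounded and tends to $1$ at that point.

By Lemma 4 and compactness, the complement of a small fixed neighborhood of the maximum contributes an exponentially small mass. Inside the neighborhood, (26) and Lemma 3 provide a Gaussian majorant. After rescaling $p,H,H'$ by $\sqrt N$, dominated convergence shows that the normalized density is $L^1$-close to the one proportional to

$$|p_0|^2\,e^{-Q(p)}\,e^{-\frac12\operatorname{Tr}H^2}\,e^{-\frac12\operatorname{Tr}H'^2}.\tag{28}$$

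This proves the independence and the two Gaussian laws.

The velocities are unchanged by rescaling $p$. Substitute $p_0=-\tau z_N$ and $p_l=\tau w_lg_l$, with $\tau\in\mathbb C$. The Jacobian is proportional to $|\tau|^{2(L-1)}$. Moreover $Q(p)=|\tau|^2B(g)$, where $B(g)$ is the bracket in (27), so $B(g)>0$ by Lemma 3. Finally,

$$\int|\tau|^{2L}e^{-|\tau|^2B(g)}\,d^2\tau=\pi L!\,B(g)^{-L-1}.\qquad∎$$

**Remark 1.** The velocities have fluctuations of order one, although the quadratic forms (23) concentrate. Under (27), every complex linear combination $y$ of them that is not constant on the hyperplane has density proportional to $(1+|y-y_0|^2/\sigma^2)^{-3}$, for some $y_0$ and $\sigma$.

**Remark 2.** The law (27) is centered at the minimizer of $B$,

$$g_l=z\,\frac{w_l/(1+2M_l)}{\sum_kw_k^2/(1+2M_k)},$$

interpreted by continuity when some $1+2M_l$ vanishes. Differentiating (2) at fixed $M$ gives the same expression, with $R$ in place of $z$, for $\partial R/\partial w_l$. The mean of the limiting law thus moves with the circles that enclose a fixed fraction of the spectrum.

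**Remark 3.** Before rescaling, $|\tau|^{-2}$ is the overlap of the eigenvalue. Differentiating (2) in $R$ gives $\min B=C/(\pi\rho)$. By (28), the overlap divided by $N$ converges to $C/(\pi\rho)$ times the reciprocal of a Gamma(2) variable. This agrees with the mean in [13] and with the Ginibre law in [14, 15].

#### 2. Example: Equal weights

Let $w_l=w$ and $x=R^2/R_{\rm ext}^2\in(0,1)$. Write $g_l=z/(Lw)+\delta_l$, with $\sum\delta_l=0$. Since $M_l=M/L=-(1-x)/(L-x)$, the density (27) is proportional to

$$\Big(1+\frac{L-2+x}{(1-x)(L-x)}\sum_{l=1}^L|\delta_l|^2\Big)^{-(L+1)}.$$

Its width vanishes like $\sqrt{1-x}$ at the boundary. As $x\to0$, the width stays finite for $L\ge3$ and diverges for $L=2$.

## VI. CONCLUSIONS

### A. Summary

#### 1. Main results

- In $\mathcal D$, the master equation describes the polygon of maximal volume with sides $|z|,w_1,\dots,w_L$, and $\rho=-\nabla^2\log V/2\pi$.
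- For $N\ge2L+2$ and any positive weights, the volume deficits of all eigenvectors obey (22). Its exponential rate is exact for fixed $L$ and weights.
- For fixed $L$ and weights, the polygon has conditioned GUE fluctuations of size $N^{-1/2}$ throughout $\overline{\mathcal D}\setminus\{0\}$.
- In the same limit and inside $\mathcal D$, the left polygon, the right polygon and the velocities become independent, and the velocities follow (27).

#### 2. Method

The Kac–Rice formula produces a large power of the volume of the polygon. The color–flavor transformation expresses the Jacobian through a large power of (11). Identity (12) shows that, in the annulus, these two extremal problems are dual and are solved by the same master equation.

### B. Open problems

- Theorems 3 and 4 concern one eigenvalue, averaged over the ensemble. Convergence of the empirical law of the velocities of a single large matrix is not proved here.
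- The form $Q$ degenerates on the boundary circles, so the velocities there require a separate scaling limit. The origin is also excluded from both limit theorems.
- For summands outside the CUE, the bi-unitary invariance used in Section III is lost. It would be interesting to find the corresponding extremal problem and velocity law.
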